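# SHARP CONSTANTS IN SIMULTANEOUS APPROXIMATION BY NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Hahm and Hong approximated a function $f\in C^r[-1,1]$ and its derivative by a network with $n$ smooth neurons, with errors $D_1n^{-r}$ and $D_2n^{1-r}$. For a class that contains the usual smooth activation functions, we show that $D_1$ can be taken asymptotically equal to $K_r\pi^{-r}\|f^{(r)}\|$, where $K_r$ is the Favard constant. The same network approximates all derivatives with explicit constants. The error is $\pi^r$ times smaller than that of polynomials of degree $n$, and $2^r$ times smaller than the Kolmogorov $n$-width. For the error function, the inverse tangent and some algebraic activation functions, we prove that this constant is best possible with unrestricted weights, and we also find the best constant for the derivative. The thresholds of our network are given by the nodes of a Szegő quadrature formula that depends on $f$.

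AMS Mathematics Subject Classification: 41A25, 41A28, 41A30, 41A44

Key words and phrases: Simultaneous Approximation, Neural Network, Sharp Constant, Favard Constant, Szegő Quadrature

## 1. Introduction

We study how well a function and its derivatives can be approximated on $[-1,1]$ by a network with one hidden layer,

$$N(x)=\sum_{\nu=1}^n c_\nu\,\psi(a_\nu x+b_\nu).\tag{1.1}$$

Here $\psi$ is the activation function, and the real parameters $a_\nu,b_\nu,c_\nu$ are unrestricted. We write $\Psi_{\psi,n}$ for the set of these networks, $\|\cdot\|$ for the uniform norm on $[-1,1]$, and $W^r$ for the set of $f\in C^r[-1,1]$ with $\|f^{(r)}\|\le1$.

The density problem was settled by Leshno, Lin, Pinkus and Schocken [10], and density together with derivatives was treated by Li [12]. Mhaskar [14] obtained orders of approximation for smooth $\psi$ by making the network imitate a polynomial. Hahm and Hong [7, Theorem 3.3] applied this idea to simultaneous approximation. If $\psi\in C^\infty(\mathbb R)$ and there is a point at which no derivative of $\psi$ vanishes, they obtain for $f\in W^r$ a network $N\in\Psi_{\psi,n}$ with

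$$\|f-N\|\le \frac{D_1}{n^r},\qquad \|f'-N'\|\le\frac{D_2}{n^{r-1}}.\tag{1.2}$$

Goebbels [6] showed that the order $n^{-r}$ cannot be improved in general. In recent work, Li, Mao and Xu [11], Fu and Wang [4], and Bi and Deng [1] reached the corresponding orders in Sobolev norms, with inner parameters chosen independently of $f$. To our knowledge, the best constants in (1.2) have not been determined for any of the usual smooth activation functions.

Both known approaches have a limit. By a theorem of Bernstein (see [19]), the worst error of polynomials of degree $n$ on $W^r$ is asymptotic to $K_rn^{-r}$. By a theorem of Tikhomirov (see [16]), the Kolmogorov $n$-width of $W^r$ is asymptotic to $2^rK_r(\pi n)^{-r}$. No construction with inner parameters independent of $f$ can go below the second value.

Our main result, Theorem 3.5, passes both limits. It applies to the logistic function, $\tanh$, $\operatorname{erf}$, $\arctan$, softplus, GELU and SiLU, among others. Uniformly for $f\in W^r$, it gives one network $N\in\Psi_{\psi,n}$ with

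$$\|f-N\|\le\frac{K_r+o(1)}{(\pi n)^r},\qquad \|f'-N'\|\le\frac{\beta_r^{1/r}K_{r-1}+o(1)}{(\pi n)^{r-1}},\qquad \beta_r:=1+\sqrt\pi\,r^{1/4}.\tag{1.3}$$

For $\operatorname{erf}$, $\arctan$, $x/\sqrt{1+x^2}$ and $x+\sqrt{1+x^2}$, the first constant is exact. For these functions and $r\ge2$, the exact constant for the derivative alone is $K_{r-1}$. The extra factor $\beta_r^{1/r}$ in (1.3) is then below $1.8$, and it tends to $1$ as $r\to\infty$.

Several ideas in the proof have earlier sources. Deconvolution followed by quadrature at fixed nodes goes back to Mhaskar and Micchelli [15], and our logarithmic scaling of the weights also appears in [4]. Gauss quadrature is a standard way to reduce the number of components of a Gaussian mixture; see Ma, Wu and Yang [13]. Sontag [18] found a gain of a factor two for sigmoids in finite interpolation and classification problems. We add a large constant to the deconvolved target so that it becomes a positive weight, and apply Szegő quadrature to that weight. A small fraction of the neurons then removes the effects of the constant and of the endpoints.

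## 2. Preliminaries

Let $\Pi_d$ be the space of algebraic polynomials of degree at most $d$. We write $\|\cdot\|_{\mathbb R}$ for the uniform norm on $\mathbb R$, and $\|g\|_{C^r}=\max_{0\le j\le r}\|g^{(j)}\|$. For $0\le j<r$, put

$$\mathcal E_n^{r,j}(\psi):=\sup_{f\in W^r}\ \inf_{N\in\Psi_{\psi,n}}\|f^{(j)}-N^{(j)}\|.\tag{2.1}$$

The Favard constants are

$$K_r=\frac4\pi\sum_{\nu=0}^\infty\frac{(-1)^{\nu(r+1)}}{(2\nu+1)^{r+1}}.$$

Thus $K_0=1$, $K_1=\pi/2$, $K_2=\pi^2/8$, and $K_r\le\pi/2$ for all $r$. The Euler spline $\varphi_r$ is the $2\pi$-periodic $r$th primitive of $\operatorname{sign}\sin t$ with mean zero. For $j<r$, the function $\varphi_r^{(j)}$ takes the values $\pm K_{r-j}$ alternately at points spaced $\pi$ apart.

Sums over $\mathbb Z$ are taken symmetrically. We need four classical results. The first three are in [3], and the fourth is in [8].

**Theorem 2.1.** (1) (Jackson) *If $g\in C^p[-1,1]$ and $d\ge p$, then $\|g-P\|\le C_pd^{-p}\|g^{(p)}\|$ for some $P\in\Pi_d$.*

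(2) (Favard, Akhiezer and Krein) *Let $\mathcal B_r(t)=\sum_{l\ne0}(il)^{-r}e^{ilt}$. There is a real trigonometric polynomial $\tau_m$ of degree less than $m$ that interpolates $\mathcal B_r$ at the zeros of $\cos mt$ if $r$ is even, and at those of $\sin mt$ if $r$ is odd. It satisfies*
$$\frac1{2\pi}\int_{-\pi}^{\pi}|\mathcal B_r-\tau_m|\,dt=K_rm^{-r}.$$

(3) (Kolmogorov) *For periodic $g\in C^r(\mathbb R)$ and $0\le j\le r$,*
$$\|g^{(j)}\|_{\mathbb R}\le K_{r-j}\bigl(\|g\|_{\mathbb R}/K_r\bigr)^{1-j/r}\|g^{(r)}\|_{\mathbb R}^{j/r}.$$

(4) (Szegő quadrature) *For every positive continuous weight function on the circle and every $M\ge1$, there is a quadrature formula with $M$ nodes and positive coefficients that is exact for all trigonometric polynomials of degree less than $M$.*

The discrete Fourier transform at the $2m$ points in (2) shows that, for $0<|l|<m$, the $l$th Fourier coefficient of $\tau_m$ is $(il)^{-r}\lambda_r(l/m)$, where

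$$\lambda_r(\xi)=\xi^r\sum_{\nu\in\mathbb Z}\frac{(-1)^{\nu(r+1)}}{(\xi+2\nu)^r},\qquad \lambda_r(0)=1.\tag{2.2}$$

On the line we use the Fourier transform $\hat G(\xi)=\int G(x)e^{-i\xi x}dx$.

**Definition 2.2.** A real function $\psi\in C^\infty(\mathbb R)$ is *admissible* if there are an integer $k\ge0$ and numbers $\alpha,\gamma>0$ such that $G=\psi^{(k)}$ satisfies

$$|G^{(p)}(x)|\le C_p(1+|x|)^{-p-2}\qquad(p=0,1,2,\dots),\tag{2.3}$$

$$\lim_{\xi\to+\infty}\xi^{-\gamma}\log|\hat G(\xi)|=-\alpha.\tag{2.4}$$

Admissibility is preserved by differentiation and by invertible affine changes of the variable or of the values. In the following examples, $\Phi$ is the standard normal distribution function.

| $\psi(x)$ | $k$ | $\hat G(\xi)$ for $\xi>0$ |
|---|---|---|
| logistic, $1/(1+e^{-x})$ | 1 | $\pi\xi/\sinh\pi\xi$ |
| softplus, $\log(1+e^x)$ | 2 | $\pi\xi/\sinh\pi\xi$ |
| SiLU, $x/(1+e^{-x})$ | 2 | $\pi^2\xi^2\cosh\pi\xi/\sinh^2\pi\xi$ |
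| $\Phi(x)$ | 1 | $e^{-\xi^2/2}$ |
| GELU, $x\Phi(x)$ | 2 | $(1+\xi^2)e^{-\xi^2/2}$ |
| $\arctan x$ | 1 | $\pi e^{-\xi}$ |

In particular, $\tanh$ and $\operatorname{erf}$ are admissible. So is every $\psi$ with $\psi^{(k)}(x)=(1+x^2)^{-q/2}$ and $q\ge2$. In that case $\hat G(\xi)$ is a constant multiple of $\xi^{(q-1)/2}$ times a modified Bessel function of the second kind, so (2.4) holds with $\alpha=\gamma=1$.

If $\psi\in C^\infty(\mathbb R)$ is not a polynomial, there is a point $b$ with $\psi^{(l)}(b)\neq0$ for all $l\ge0$. This is a theorem of Corominas and Sunyer Balaguer (see [17]). Hence every admissible function satisfies the hypothesis of [7].

## 3. Main results

We begin with simultaneous approximation by trigonometric polynomials whose period is slightly larger than $2$. Throughout this section,

$$0<\varepsilon<1,\qquad L=1+\varepsilon,\qquad \omega=\pi/L.$$

**Theorem 3.1.** *For $f\in W^r$ and $m\ge1$, there are $Q\in\Pi_r$ and a real function $T(x)=\sum_{|l|\le m}T_le^{i\omega lx}$ with $\|T\|_{\mathbb R}\le4$ such that*

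$$\|(f-Q-T)^{(j)}\|\le \beta_r^{j/r}K_{r-j}\,(\omega m)^{j-r}\qquad(0\le j\le r).\tag{3.1}$$

*Proof.* We first bound the multiplier (2.2). Pairing the terms $\pm\nu$ and using the binomial series, we get for $|\xi|<2$

$$1-\lambda_r(\xi)=2\sum_{\substack{p\ge0\\ r+p\text{ even}}}\binom{r+p-1}{p}\xi^{r+p}\sum_{\nu\ge1}\frac{(-1)^{(\nu-1)(r+1)}}{(2\nu)^{r+p}}.$$

All the inner sums are positive. Hence $\lambda_r$ is even, and it is decreasing and concave on $[0,1]$. Pairing $\nu$ with $-\nu-1$ in (2.2) gives $\lambda_r(1)=0$ and $\lambda_r'(1)=-\pi rK_r/2$. Therefore

$$\int_{-1}^1\lambda_r^2\le2,\qquad \int_{-1}^1(\lambda_r')^2\le2|\lambda_r'(1)|\le\frac{\pi^2r}2.$$

Define $\Lambda$ by $\hat\Lambda=\lambda_r\mathbf 1_{[-1,1]}$. Apply the Cauchy–Schwarz inequality with the weight $c^2+y^2$, optimize in $c$, and use Plancherel's theorem. This gives the Carlson–Beurling bound

$$\int|\Lambda(y)|\,dy\le\bigl(\|\hat\Lambda\|_{L^2}\|\hat\Lambda'\|_{L^2}\bigr)^{1/2}\le\sqrt\pi\,r^{1/4}.\tag{3.2}$$

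Extend $f^{(r)}$ to a continuous $2L$-periodic function $u$ with $|u|\le1$, and put $v(t)=u(t/\omega)$. With the normalized convolution on the circle, let
$$g=\mathcal B_r*v,\qquad E=g-\tau_m*v.$$
Then $g^{(r)}$ equals $v$ minus its mean, and $\|g\|_{\mathbb R}\le(\sum_{l\ne0}l^{-2r})^{1/2}<2$. Theorem 2.1(2) gives $\|E\|_{\mathbb R}\le K_rm^{-r}$. Comparing Fourier coefficients, we find

$$E^{(r)}(t)=v(t)-\int v(t-y/m)\Lambda(y)\,dy.$$

So $\|E^{(r)}\|_{\mathbb R}\le\beta_r$ by (3.2), and Theorem 2.1(3) yields $\|E^{(j)}\|_{\mathbb R}\le\beta_r^{j/r}K_{r-j}m^{j-r}$.

Set $T(x)=\omega^{-r}(\tau_m*v)(\omega x)$ and $Q(x)=f(x)-\omega^{-r}g(\omega x)$. Then $Q^{(r)}$ is constant, so $Q\in\Pi_r$. Since $\omega>1$, we have $\|T\|_{\mathbb R}\le4$. Finally, $(f-Q-T)(x)=\omega^{-r}E(\omega x)$, which gives (3.1). $\square$

Next we approximate algebraic polynomials by networks. Part (1) below is known [7, 14, 17]. Part (2) is not needed for the main theorem. It shows that for odd activation functions such as $\tanh$, a gain of a factor two in the degree is available for every $n$.

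**Theorem 3.2.** *Let $\psi\in C^\infty(\mathbb R)$, and take closures in $C^r[-1,1]$.*

(1) *If $\psi$ is not a polynomial, the closure of $\Psi_{\psi,d+1}$ contains $\Pi_d$.*

(2) *If $\psi$ is odd and $\psi^{(l)}(0)\ne0$ for all odd $l$, the closure of $\Psi_{\psi,n}$ contains $\Pi_{2n-1}$.*

*Proof.* (1) Choose $b$ with $\psi^{(l)}(b)\ne0$ for all $l$. For $0\le l\le d$,

$$h^{-l}\sum_{\nu=0}^l(-1)^{l-\nu}\binom l\nu\psi(\nu hx+b)=x^l\int_{[0,1]^l}\psi^{(l)}\bigl(b+hx(y_1+\dots+y_l)\bigr)dy.$$

As $h\to0$, the right side tends to $\psi^{(l)}(b)x^l$ in $C^r[-1,1]$. With a common step $h$, all these sums use the same $d+1$ neurons.

(2) For $c,b\in\mathbb R^n$ and $0\le l\le2n-1$, put
$$F_l(c,b)=\frac1{l!}\sum_{\nu=1}^nc_\nu\nu^l\psi^{(l)}(b_\nu).$$
For even $l$ we have $F_l(c,0)=0$. The odd indices give a Vandermonde system in the numbers $\nu^2$, so there is $c^*$ with $F(c^*,0)=(0,\dots,0,1)$. No $c_\nu^*$ vanishes, since otherwise the $n-1$ homogeneous equations would force $c^*=0$.

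At $(c^*,0)$ the Jacobian of $F$ splits into the two blocks
$$\bigl(\nu^l\psi^{(l)}(0)/l!\bigr)_{l\text{ odd},\,\nu}\qquad\text{and}\qquad\bigl(c^*_\nu\nu^l\psi^{(l+1)}(0)/l!\bigr)_{l\text{ even},\,\nu}.$$
Both are invertible. Let $P=\sum p_lx^l$ be monic of degree $2n-1$. For small $h>0$, the inverse function theorem gives $(c,b)$ near $(c^*,0)$ with $F_l(c,b)=h^{2n-1-l}p_l$ for all $l$. By Taylor's theorem,
$$h^{1-2n}\sum_{\nu=1}^n c_\nu\psi(\nu hx+b_\nu)=P(x)+O(h)\quad\text{in }C^r[-1,1].$$
Multiples of such polynomials are dense in $\Pi_{2n-1}$. $\square$

We now come to the key step. A trigonometric polynomial with $2m+1$ real coefficients can be approximated with little more than $m$ neurons.

**Theorem 3.3.** *Let $\psi$ be admissible and $A>0$. For all sufficiently large $m$ and every real function $T(x)=\sum_{|l|\le m}T_le^{i\omega lx}$ with $\|T\|_{\mathbb R}\le1$, there are*
$$N\in\Psi_{\psi,M},\quad M=\lceil(1+\varepsilon)m\rceil,\qquad\text{and}\qquad P\in\Pi_d,\quad d=\lfloor\varepsilon m\rfloor,$$
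*such that*
$$\|T-N-P\|_{C^r}\le Cm^{-A}.\tag{3.3}$$
*The constant $C$ and the lower bound on $m$ depend only on $\psi,r,\varepsilon,A$.*

*Proof.* Let $k,G,\alpha,\gamma$ be as in Definition 2.2. No constant below depends on $m$ or $T$. Note that $|T_l|\le1$. Put $\delta=\varepsilon/10$ and write $T=U+V$, where $U$ contains the terms with $|l|\le\delta m$.

*Step 1: the low frequencies.* Let $P_1$ be the Taylor polynomial of $U$ at $0$ of degree $d$. We have $\|U^{(d+1)}\|\le(2m+1)(\pi\delta m)^{d+1}$ and $d+1>\varepsilon m$. Since $e\pi<10$,

$$\|U-P_1\|_{C^r}\le(2m+1)(d+1)^r\Bigl(\frac{e\pi}{10}\Bigr)^{d+1}\le Cm^{-A}.\tag{3.4}$$

*Step 2: a positive weight function.* Since $(1+\varepsilon)^\gamma>1$, we can fix $B>2$ with

$$(B-2)(1+\varepsilon)^\gamma\ge B+k+r+3+A.\tag{3.5}$$

Put
$$s=(B\alpha^{-1}\log m)^{1/\gamma},\qquad a=\omega m/s,\qquad G_l=\hat G(\omega l/a)=\hat G(sl/m).$$
For large $m$ we have $a\ge1$. Since $\delta s\to\infty$, condition (2.4) also gives

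$$m^{-(B+1)|l/m|^\gamma}\le|G_l|\le m^{-(B-1)|l/m|^\gamma}\qquad(|l|>\delta m).\tag{3.6}$$

Define
$$\rho_l=\frac{(i\omega l)^kT_l}{G_l}\quad(\delta m<|l|\le m),\qquad \rho_0=1+\sum_{\delta m<|l|\le m}|\rho_l|,$$
and $\rho_l=0$ for all other $l$. Then $\rho(t)=\sum_l\rho_le^{i\omega lt}$ is real and $\rho\ge1$. By (3.6),

$$\rho_0\le Cm^{B+k+2}.\tag{3.7}$$

*Step 3: the network.* Apply Theorem 2.1(4) to $\rho$. We get nodes $t_1,\dots,t_M\in[-L,L)$ and numbers $w_\nu>0$ such that
$$\mu_l:=\frac1{2L}\sum_{\nu=1}^Mw_\nu e^{-i\omega lt_\nu}$$
equals $\rho_l$ for $|l|<M$. In particular $\sum w_\nu=2L\rho_0$, and positivity gives $|\mu_l|\le\rho_0$ for every $l$. Define

$$N(x)=a^{1-k}\sum_{\nu=1}^Mw_\nu\,\psi\bigl(a(x-t_\nu)\bigr),\qquad R(x)=\sum_{|l|\ge M}(i\omega l)^{-k}G_l\mu_le^{i\omega lx}.$$

The Poisson summation formula applies by (2.3) and (2.4). As $M>m$, it gives

$$\sum_{\nu=1}^M\sum_{\kappa\in\mathbb Z}w_\nu\,aG\bigl(a(x-t_\nu-2L\kappa)\bigr)=\sum_{l\in\mathbb Z}G_l\mu_le^{i\omega lx}=G_0\rho_0+V^{(k)}(x)+R^{(k)}(x).\tag{3.8}$$

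For $|l|\ge M$ and $m\ge3$, (3.6) implies $|G_l|\le m^{-(B-2)(1+\varepsilon)^\gamma}e^{-|l/m|^\gamma}$. Also $\sum_l|l|^re^{-|l/m|^\gamma}\le Cm^{r+1}$. With (3.5) and (3.7), we obtain

$$\|R\|_{C^r}\le Cm^{B+k+r+3-(B-2)(1+\varepsilon)^\gamma}\le Cm^{-A}.\tag{3.9}$$

*Step 4: the added constant and the other periods.* Let $H=V+R-N$. The terms with $\kappa=0$ in (3.8) add up to $N^{(k)}$. Hence, for $p\ge1$,

$$H^{(k+p)}(x)=\sum_{\nu=1}^M\sum_{\kappa\ne0}w_\nu\,a^{p+1}G^{(p)}\bigl(a(x-t_\nu-2L\kappa)\bigr).$$

For $|x|\le1$ and $\kappa\ne0$, we have $|x-t_\nu-2L\kappa|\ge\varepsilon|\kappa|$. Thus (2.3) and (3.7) give

$$\|H^{(k+p)}\|\le C_p\,\rho_0\,a^{-1}\le C_p'\,m^{B+k+2}.$$

The exponent on the right does not depend on $p$. Fix an integer $p\ge A+B+k+2$. By Theorem 2.1(1), some polynomial of degree at most $d-r$ approximates $H^{(r)}$ with error at most $Cm^{-p}\|H^{(r+p)}\|\le C'm^{-A}$. Integrate this polynomial $r$ times from $0$, using the initial values of $H$. We get $P_2\in\Pi_d$ with

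$$\|H-P_2\|_{C^r}\le Cm^{-A}.\tag{3.10}$$

Since $T-N=U+H-R$, the estimates (3.4), (3.9) and (3.10) give (3.3) with $P=P_1+P_2$. $\square$

For the lower bound we count sign changes. A function has at least $S$ sign changes if it takes nonzero values of alternating sign at $S+1$ increasing points. The Gaussian case of the next theorem is due to Kalai, Moitra and Valiant [9]. The algebraic case is related to a question of Gabrielov, Novikov and Shapiro [5]. We prove it by a classical count of nodal domains and claim no novelty for it.

**Theorem 3.4.** *Let $G(x)=e^{-x^2}$, or let $G(x)=(1+x^2)^{-q/2}$ with an integer $q\ge2$. Then every $h\in\Psi_{G,n}$ has at most $2n-2$ sign changes on $\mathbb R$.*

*Proof.* Finitely many sign changes persist under small changes of the parameters. So we may assume that all $c_\nu$ and $a_\nu$ are nonzero and that the $|a_\nu|$ are distinct. By [9], a nontrivial linear combination of $n$ Gaussian densities with distinct variances has at most $2n-2$ real zeros. This settles the first case.

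In the second case, write
$$h(x)=\sum_{\nu=1}^n c_\nu'\bigl((x-t_\nu)^2+s_\nu^2\bigr)^{-q/2}$$
with distinct $s_\nu>0$. In $\mathbb R\times\mathbb R^{q+1}$, let $\sigma_\nu$ be the uniform probability measure on the $q$-dimensional sphere $\{t_\nu\}\times\{|y|=s_\nu\}$. Consider the Newtonian potential

$$\mathcal U(z)=\sum_{\nu=1}^n c_\nu'\int|z-\zeta|^{-q}\,d\sigma_\nu(\zeta).$$

It is harmonic off the spheres and tends to $0$ at infinity. The $\nu$th integral diverges on its own sphere. By Fatou's lemma, $\mathcal U$ tends to $(\operatorname{sign}c'_\nu)\infty$ there, so $\mathcal U$ is continuous with values in $[-\infty,\infty]$. By symmetry, $\mathcal U(x,y)=u(x,|y|)$ for a function $u$ on the closed upper half-plane, and $u(x,0)=h(x)$.

Let $\Omega$ be a component of $\{u\ne0\}$ in this half-plane. If $\Omega$ contained none of the points $(t_\nu,s_\nu)$, then $\mathcal U$ would be harmonic on the open set $\{(x,y):(x,|y|)\in\Omega\}$. It would also vanish on the boundary of this set and at infinity, contrary to the maximum principle. So there are at most $n$ components.

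Suppose that $h$ alternates in sign at $x_0<\dots<x_S$. Label each point $(x_l,0)$ by its component. Consecutive labels differ. There is no subsequence $\Omega,\Omega',\Omega,\Omega'$ with $\Omega\ne\Omega'$, because two paths in a half-plane with interlacing endpoints on its boundary must meet. A sequence on $n$ symbols with these two properties has length at most $2n-1$ [2]. Hence $S\le2n-2$. $\square$

We can now prove the main theorem. Recall that $\beta_r=1+\sqrt\pi\,r^{1/4}$.

**Theorem 3.5.** *Let $\psi$ be admissible and $r\ge1$.*

(1) *For every $\eta>0$ there is $n_0=n_0(\psi,r,\eta)$ with the following property. For $n\ge n_0$ and $f\in W^r$, there is one network $N\in\Psi_{\psi,n}$ such that*

$$\|f^{(j)}-N^{(j)}\|\le(1+\eta)\,\beta_r^{j/r}\,\frac{K_{r-j}}{(\pi n)^{r-j}}\qquad(0\le j\le r).\tag{3.11}$$

(2) *For $0\le j<r$,*
$$\limsup_{n\to\infty}\,(\pi n)^{r-j}\,\mathcal E_n^{r,j}(\psi)\le K_{r-j}.$$

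(3) *Suppose that $\psi^{(k)}$ is one of the functions of Theorem 3.4, up to a nonzero factor and an invertible affine change of variable. Let $0\le j\le\min(k,r-1)$. Then, for every $n$,*

$$\mathcal E_n^{r,j}(\psi)\ge\frac{K_{r-j}}{\bigl(\pi(n+k/2)\bigr)^{r-j}},\tag{3.12}$$

*and consequently*
$$\lim_{n\to\infty}n^{r-j}\,\mathcal E_n^{r,j}(\psi)=\frac{K_{r-j}}{\pi^{r-j}}.$$
*In particular, for $\operatorname{erf}x$, $\arctan x$, $x/\sqrt{1+x^2}$ and $x+\sqrt{1+x^2}$, this holds with $j=0$, and also with $j=1$ if $r\ge2$.*

*Proof.* (1) Choose $\varepsilon\in(0,1)$ with $\bigl((1+\varepsilon)(1+2\varepsilon)\bigr)^r<1+\eta$, and let $m=\lfloor(n-2)/(1+2\varepsilon)\rfloor$. Take $Q$ and $T$ from Theorem 3.1. Apply Theorem 3.3 to $T/4$ with $A=r+1$, and multiply by $4$. For large $n$, this gives $N_1\in\Psi_{\psi,M}$ and $P\in\Pi_d$ with
$$\|T-N_1-P\|_{C^r}\le Cm^{-r-1}.$$
We may assume $d\ge r$. By Theorem 3.2(1), there is $N_2\in\Psi_{\psi,d+1}$ with $\|P+Q-N_2\|_{C^r}\le m^{-r-1}$.

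The network $N=N_1+N_2$ has at most $M+d+1\le(1+2\varepsilon)m+2\le n$ neurons, and

$$\|f^{(j)}-N^{(j)}\|\le\beta_r^{j/r}K_{r-j}\Bigl(\frac{1+\varepsilon}{\pi m}\Bigr)^{r-j}+(C+1)m^{-r-1}.$$

The constant $C$ does not depend on $f$, and $n/m\to1+2\varepsilon$. This proves (3.11).

(2) Apply (1), with $r-j$ in place of $r$, to the admissible function $\psi^{(j)}$ and the target $f^{(j)}\in W^{r-j}$. We obtain a sum $\sum_{\nu=1}^n c_\nu\psi^{(j)}(a_\nu x+b_\nu)$ within $(1+\eta)K_{r-j}(\pi n)^{j-r}$ of $f^{(j)}$. After an arbitrarily small perturbation, all $a_\nu$ are nonzero. The sum is then the $j$th derivative of the network $\sum c_\nu a_\nu^{-j}\psi(a_\nu x+b_\nu)$.

(3) Let $N\in\Psi_{\psi,n}$. By Theorem 3.4, $N^{(k)}$ has at most $2n-2$ sign changes. By the mean value theorem, $N^{(j)}$ has at most $S:=2n-2+k$ sign changes.

Put $\sigma=\pi(S+2)/2$ and $f_0(x)=\sigma^{-r}\varphi_r(\sigma x)$. The function $f_0^{(j)}$ takes the values $\pm K_{r-j}\sigma^{j-r}$ alternately at $S+2$ or more points of $[-1,1]$. If $\|f_0^{(j)}-N^{(j)}\|$ were smaller than $K_{r-j}\sigma^{j-r}$, then $N^{(j)}$ would have at least $S+1$ sign changes. Therefore

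$$\|f_0^{(j)}-N^{(j)}\|\ge K_{r-j}\Bigl(\frac{2}{\pi(S+2)}\Bigr)^{r-j}\qquad\text{for all }N\in\Psi_{\psi,n}.\tag{3.13}$$

The mollifications of $f_0$ belong to $W^r$ and converge to $f_0$ in $C^{r-1}[-1,1]$. So (3.13) implies (3.12), and the limit follows from (2).

The first three listed functions satisfy the hypothesis with $k=1$, and the fourth satisfies it with $k=2$. $\square$

**Remark 3.6.** Some condition beyond that of [7] is necessary in Theorem 3.5. The function $\psi(x)=e^x$ satisfies the hypothesis of [7], but its networks have at most $n-1$ sign changes. The argument for (3.13) then gives
$$\liminf_{n\to\infty}(\pi n)^r\mathcal E_n^{r,0}(\psi)\ge2^rK_r.$$
The same bound holds for $\psi(x)=\max(x,0)^p$ with an integer $p\ge1$, whose networks have at most $n+p$ sign changes. Thus on $W^r$ every admissible activation function is asymptotically better than every power of ReLU, by a factor of at least $2^r$.

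**Remark 3.7.** By part (3), $K_r\pi^{-r}$ is the smallest asymptotic constant valid for all admissible functions. Two questions are not settled here. For the logistic function, $\tanh$, softplus, GELU and SiLU we prove only the upper bounds. We also do not know whether one network can attain the exact constants for $f$ and $f'$ at the same time.
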